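# Undetectable Action Poisoning Attacks on Contextual Bandits and Their Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An action poisoning attacker replaces the arm chosen by a bandit agent before the environment receives it. For linear contextual bandits, Liu and Lai showed that an attacker who knows the coefficient vectors can force a target arm on any no-regret agent. Without that knowledge, their guarantee covers LinUCB only. We give one black-box attack that works whatever algorithm the agent uses, and we determine the optimal cost of such attacks. Under our attack, the agent's observations are close in total variation to those from an unattacked environment in which the target arm is optimal, so no test can reliably detect it. With $K$ arms in dimension $d$, it forces every agent with regret bound $R$ at cost $O(KdR\log R)$, and we prove a matching lower bound. The white-box cost is $\Theta(R)$, so the price of not knowing the environment is a factor $\Theta(Kd\log R)$. The attack uses only online regression and extends to nonlinear reward models.

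## 1 Introduction

Contextual bandit algorithms select articles, advertisements and other actions from side information [1]. The component that selects an action is often separate from the one that executes it. An adversary between the two can substitute another action, and the agent then credits the reward to the wrong arm.

Liu and Lai [2] introduced this threat model for linear contextual bandits. Their white-box attack makes every non-target arm behave exactly like a linear arm that is worse than the target. The agent's own regret guarantee then drives it to the target. Their black-box attack uses estimated coefficients, so the rewards are no longer linear and the regret guarantee no longer applies. They therefore analyze one algorithm, LinUCB, and obtain cost $O(\log^3T)$ over $T$ rounds. For other algorithms their evidence is experimental.

This leaves open whether the black-box vulnerability belongs to particular algorithms or to learning itself. A black-box attacker has to try arms in order to learn them, and the agent sees every resulting reward. An agent that tests its data for stationarity or linearity might therefore be safe.

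We show that it is not, and we find how much protection such tests can buy. Below, $\alpha$ and $\gamma$ are the margin parameters of [2]. Our contributions are as follows.

- We design a black-box attack whose output is within total variation $\epsilon$ of an unattacked environment in which the target arm is optimal (Theorem 1). It allows adaptive contexts and any reward model that admits online regression.
- For linear rewards, the attack forces every agent with regret bound $R$ at cost $O(KdR\log R/(\alpha\gamma))$ (Theorem 2).
- We prove that every black-box attack needs cost $\Omega(KdR\log R/(\alpha\gamma))$ against some such agent, even with i.i.d. contexts (Theorem 3). For long horizons, the dependence on each of $K,d,R,\alpha,\gamma$ is therefore optimal, including the logarithm.
- For binary rewards and finitely many i.i.d. contexts, we give a second attack that costs $O(R)$ and stays undetectable forever (Theorem 4). So the necessity of the logarithm depends on the reward distributions.

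## 2 Related Work

We review attacks first, and then detection and defense.

**Attack models.** Reward poisoning was studied for multi-armed bandits in [3, 4] and for linear contextual bandits in [5]. A reward attacker can write down the feedback of a fictitious arm, whereas an action attacker must build it from real arms with unknown means. Wang, Xu and Wang [6] ask whether one black-box reward attack can manipulate every no-regret linear bandit algorithm. We answer the corresponding question for action poisoning in the model of [2].

Other attacks on unknown agents rely on additional structure. The attack in [7] uses earlier learners to explore. The one in [8] assumes a guarantee against adversarial rewards, and the action attack in [9] assumes sublinear dynamic regret. Action poisoning of UCB without contexts is treated in [10].

**Detection and covertness.** A homogeneity test exposes standard reward attacks on multi-armed bandits [11]. The idea that a perturbation of size $\eta$ is detectable only at order $\eta^2$ comes from covert communication [12]. It has been applied to best-arm identification [13] and to control [14]. Those works imitate an idle or default system, which leads to square-root laws. Our attacker imitates a different environment, whose parameters it does not know.

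**Robust algorithms.** Algorithms for corrupted rewards include [15, 16, 17]. Our results apply to any such algorithm through its regret bound $R$ on unattacked environments. When an algorithm is tuned to tolerate more corruption and $R$ grows, our attack cost grows with it.

## 3 Problem Setup

There are $K\ge2$ arms and a context set $\mathcal D\subset\{x\in\mathbb R^d:\|x\|_2\le L\}$. Arm $i$ has mean reward $\mu_i(x)=\langle x,\theta_i\rangle\in[0,1]$ on $\mathcal D$, where $\|\theta_i\|_2\le S$. In round $t\le T$, the environment chooses a context $x_t\in\mathcal D$ and, for each arm $i$, a reward distribution $\nu_{t,i}$ with mean $\mu_i(x_t)$. These choices may depend on the past and on private randomness.

The agent sees $x_t$ and pulls an arm $I_t$. The attacker sees both and executes an arm $I_t^0$. Both then observe $r_t\sim\nu_{t,I_t^0}$. The agent's *transcript* is the sequence of triples $(x_t,I_t,r_t)$.

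Arm $K$ is the target, and $\mathcal C=\{t:I_t^0\ne I_t\}$ is the set of attacked rounds. As in the theorems of [2], one number bounds both the interventions and the agent's deviations. An attack *succeeds with cost $B$* if $|\mathcal C|\le B$ and the agent pulls the target in at least $T-B$ rounds.

A variable $\xi$ is $v$-sub-Gaussian if $\mathbb Ee^{s\xi}\le e^{v^2s^2/2}$ for all real $s$. The true environment has $1$-sub-Gaussian noise and satisfies two assumptions.

**Assumption 1.** There are $\alpha\in(0,1/2)$ and $\gamma>0$ such that $\mu_K(x)\ge\gamma$ and $\min_i\mu_i(x)\le(1-2\alpha)\mu_K(x)$ for all $x\in\mathcal D$.

**Assumption 2.** There is $\sigma\in(0,1]$ such that $\mathbb E_{r\sim\nu_{t,K}}|r-a|\ge\sigma$ for all $t$ and all $a\in\mathbb R$.

Assumption 1 is the condition of [2] that the target is never the worst arm. Assumption 2 is additional and says that the target's reward is noisy. It holds for Gaussian noise, and for binary rewards with $\mu_K\in[\sigma,1-\sigma]$.

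A *clean environment* is any unattacked linear environment as above with $2$-sub-Gaussian noise. It need not satisfy the two assumptions. An *$(R,\delta)$-agent* is an algorithm such that, in every clean environment,
$$\sum_{t\le T}\Big(\max_i\mu_i(x_t)-\mu_{I_t}(x_t)\Big)\le R$$
with probability at least $1-\delta$. The slack in the noise constant accounts for the variance added by mixing arms, which the white-box attack also does. No slack is needed for rewards in $[0,1]$ or $\{0,1\}$, since our simulation preserves these ranges.

A *black-box attacker* may know the constants of the problem. It knows neither the coefficient vectors nor the agent's algorithm.

## 4 Attack Schemes and Cost Analysis

We first recall online regression and the white-box attack. We then present the black-box attack, the lower bound, and the attack for binary rewards. Proofs are in the appendices.

### 4.1 Overview of Online Regression

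A *regression oracle* receives a context $x_s$ and predicts a vector $y_s\in[0,1]^K$. It is then given an arm $J_s$ and a reward from that arm. Let $\mathcal E\ge1$ be nondecreasing. The oracle has *error $\mathcal E$* if, for all adaptively chosen contexts and arms and every bounded stopping time $\tau$,
$$\mathbb E\sum_{s\le\tau}\big(y_{s,J_s}-\mu_{J_s}(x_s)\big)^2\le\mathcal E(\mathbb E\tau).\tag{1}$$
The following bound is standard, and we prove it for completeness.

**Lemma 1.** Ridge regression for each arm, with regularization $S^{-2}$ and predictions clipped to $[0,1]$, has error $\mathcal E(n)=K+2Kd\log(1+nL^2S^2)$.

### 4.2 White-box Attack

When the agent pulls a non-target arm, the attack of [2] mixes the target with the worst arm so that the mean reward is $(1-\alpha)\mu_K(x_t)$. The agent faces a clean environment in which each non-target pull has regret at least $\alpha\gamma$. Against an $(R,\delta)$-agent, the attack therefore succeeds with cost $R/(\alpha\gamma)$, with probability at least $1-\delta$.

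### 4.3 Black-box Attack

Fix a small rate $\eta\le\sigma/16$ and let $\rho=\alpha\eta$. We aim for the mean $(1-\rho)\mu_K$ on non-target pulls, and we execute a non-target arm with probability at most $\eta$.

The small rate separates what the attacker learns from what the agent learns. Suppose that an arm is executed with probability $\eta$ and that its estimate is wrong by $u$. The oracle's expected loss is $\eta u^2$, and (1) bounds the sum of these losses. The agent sees its mean reward move by $\eta u$, which gives it evidence of order $\eta^2u^2$. Its total evidence is thus about $\eta\mathcal E$.

We turn a prediction $y\in[0,1]^K$ into a distribution $p=\mathsf P(y)$ over arms. In each case below, all unassigned probability goes to arm $K$.

- If $y_K=0$, no other arm receives probability.
- If $\min_{j<K}y_j<(1-\alpha)y_K$, a minimizing arm $j$ receives $p_j=\rho y_K/(y_K-y_j)$.
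- Otherwise we call $y$ *deficient*, and every $j<K$ receives
$$p_j=\frac{\rho y_K}{K\,(y_j-(1-2\alpha)y_K)}.$$

In all cases $p_K\ge1-\eta$. The second case is a scaled white-box rule. In the third, the prediction contradicts Assumption 1, and we search for the missing low arm by a form of inverse gap weighting [18, 19].

At a fixed context, define
$$b(p)=\sum_jp_j\mu_j-(1-\rho)\mu_K,\qquad \operatorname{err}(p,y)=\sum_jp_j(y_j-\mu_j)^2.$$

**Lemma 2.** Let $p=\mathsf P(y)$. If $y$ is not deficient, then $b(p)^2\le2\eta\operatorname{err}(p,y)$. If $y$ is deficient, then
$$b(p)^2\le15K\eta\operatorname{err}(p,y)\qquad\text{and}\qquad\operatorname{err}(p,y)\ge\frac{\alpha^2\gamma^2\eta}{8K}.$$

Deficient predictions cost an extra factor $K$, but the last inequality shows that they are rare. We hand these rounds mostly to a second copy of the oracle. That copy sees few samples and so accumulates little error.

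**Algorithm 1 (Black-box attack).** Keep two copies of the oracle. If $I_t=K$, execute $K$. Otherwise:

1. Obtain the prediction $y_t$ of the first copy at $x_t$.
2. If $y_t$ is not deficient, set $p_t=\mathsf P(y_t)$.
3. If $y_t$ is deficient, obtain the prediction $\tilde y_t$ of the second copy and set $p_t=\frac1K\mathsf P(y_t)+(1-\frac1K)\mathsf P(\tilde y_t)$.
4. Execute $I_t^0\sim p_t$. Give $(I_t^0,r_t)$ to each copy that was queried.

With ridge regression, a round takes $O(Kd^2)$ operations. The next lemma shows that a small bias can be removed by a small change of distribution. This change is used only in the analysis.

**Lemma 3.** Suppose $p_K\ge1-\eta$. Let $P$ be the law of $(J,r)$, where $J\sim p$ and $r\sim\nu_{t,J}$. There is a law $Q$, equivalent to $P$, under which $r$ has mean $(1-\rho)\mu_K(x_t)$ and $2$-sub-Gaussian noise, and
$$\mathrm{KL}(P\|Q)\le4b(p)^2/\sigma^2.$$

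The *$B$-transcript* is the transcript cut off just before the reward of the $(B+1)$-st non-target pull. If there is no such pull, it is the whole transcript.

**Theorem 1.** Run Algorithm 1 under Assumptions 1 and 2. There is a clean environment with means $\mu'_K=\mu_K$ and $\mu_i'=(1-\rho)\mu_K$ for $i<K$ that has the following property. For every agent and every integer $B\ge1$, the laws $\mathbb P$ and $\mathbb Q$ of the $B$-transcript under the attack and in that environment satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{120\,\eta}{\sigma^2}\big(\mathcal E(B)+K\mathcal E(M)\big),\qquad M=\min\Big\{B,\ \frac{8K^2\mathcal E(B)}{\alpha^2\gamma^2\eta}\Big\}.$$

For binary rewards and i.i.d. contexts, this clean environment is the ordinary Bernoulli bandit with means $\mu'$ and the same context law.

Given $B$ and $\epsilon\in(0,1)$, we choose the rate by
$$H=\mathcal E(B)+K\,\mathcal E\Big(\min\Big\{B,\ \frac{720K^3\mathcal E(B)^2}{(\alpha\gamma\sigma\epsilon)^2}\Big\}\Big),\qquad\eta=\frac{\epsilon^2\sigma^2}{60H}.\tag{2}$$
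Note that $H\le(K+1)\mathcal E(B)$.

**Theorem 2.** With the choice (2), the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\epsilon$. Let
$$N^*=\frac{60HR}{\epsilon^2\sigma^2\alpha\gamma}.$$
If $B\ge\min\{N^*,T\}$, then against every $(R,\delta)$-agent the attack succeeds with cost $N^*$, with probability at least $1-\delta-\epsilon$. In particular, with the oracle of Lemma 1 and a suitable $B$, the cost is
$$\frac{120+o(1)}{\epsilon^2\sigma^2}\cdot\frac{KdR\log R}{\alpha\gamma}$$
as $R\to\infty$ with $K,d,L,S,\alpha,\gamma,\sigma,\epsilon$ fixed.

We record three consequences.

*Unknown regret and detection.* With $B=T$, the attacker does not need to know $R$. The cost is then $O(KdR\log T/(\alpha\gamma))$ for large $T$, which is sublinear whenever $R=o(T/\log T)$. Any detector with false-alarm probability at most $\delta'$ on clean environments flags this attack with probability at most $\delta'+\epsilon$.

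*Gap-dependent guarantees.* Suppose that, with high probability, an agent makes $O(g^{-2}\log^2T)$ suboptimal pulls when all gaps are at least $g$. LinUCB is an example. Our simulated gap is $\Omega(1/\log B)$, so the total variation bound gives cost $B=O((\log T\log\log T)^2)$. This improves the $O(\log^3T)$ bound of [2] without using the agent's update rule.

*Nonlinear rewards.* Apart from Lemma 1, linearity is used only to ensure that the agent's guarantee covers $\mu'$. Theorem 1 and the cost bound $N^*$ hold for any reward model with this property. For example, suppose rewards lie in $[0,1]$ and $\mu$ belongs to a finite class $\mathcal F$ with $|\mathcal F|\ge2$. Exponential weights has square-loss regret at most $2\log|\mathcal F|$ [20, Section 3.3], so we can take $\mathcal E=2\log|\mathcal F|$. The cost is then $O(KR\log|\mathcal F|/(\alpha\gamma))$.

At a higher cost, the target may even be the worst arm.

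**Corollary 1.** Let rewards lie in $[0,1]$. Replace the second condition of Assumption 1 by $\max_i\mu_i(x)-\min_i\mu_i(x)\ge\Delta_0>0$ on $\mathcal D$. If $1\le R=o(T/\log T)$ and the other parameters are fixed, a black-box attack succeeds against every $(R,\delta)$-agent with cost $O(\sqrt{RT\log T})$, with probability at least $1-\delta-\epsilon-o(1)$.

### 4.4 Lower Bound on the Black-box Cost

Algorithm 1 simulates a gap that is smaller than the white-box gap by a factor of order $Kd\log B$. We now show that this loss cannot be avoided.

Let $K\ge3$, $d\ge40\log K$, $\alpha\le1/64$ and $\gamma\le1/2$. Put $m=K-1$, $q=\lceil d/2\rceil$ and $\Delta=4\alpha\gamma$. Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{d-q}$ with pairwise inner products at most $1/2$. They exist because a pair of normalized random sign vectors violates this bound with probability at most $e^{-(d-q)/8}\le K^{-2}$.

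The contexts are i.i.d. uniform on $\mathcal D=\{(v_c,e_k):c\in[m],\,k\in[q]\}$, where $e_k$ is a standard basis vector. We write such a context as $(c,k)$. For an unknown $\beta\in\mathbb R^{m\times q}$, let
$$\mu_K=\gamma,\qquad\mu_j(c,k)=\gamma+\Delta\big(7-8\langle v_j,v_c\rangle\big)+\beta_{jk}\quad(j\le m).\tag{3}$$
Apart from $\beta$, arm $c$ is below the target by $\Delta$. Every other non-target arm is above it by between $3\Delta$ and $15\Delta$.

To generate a reward of arm $j\in[K]$, draw from $\mathcal N(\mu_j,1/2)$. Round the result at random, without bias, to one of the two nearest points of $\mathbb Z+j/K$. The reward thus identifies the executed arm. The noise is $1$-sub-Gaussian by Hoeffding's lemma, and Assumption 2 holds with $\sigma=1/2$ by Jensen's inequality.

Call $\beta$ *admissible* if $\|\beta\|_\infty\le\Delta/2$. In that case (3) is a linear model with means in $(0,1]$, $L=\sqrt2$ and $S=\sqrt d$, and it satisfies Assumption 1.

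To keep the mean below the target's, the attacker must use different arms at different contexts. Its errors in estimating the $mq$ numbers $\beta_{jk}$ then appear as departures from linearity. They accumulate logarithmically, as in lower bounds for sequential prediction [21]. The next lemma turns them into a test.

**Lemma 4.** Fix the parameters above and $\delta\in(0,1/2)$. There is a constant $C_\delta$, depending only on $\delta$, such that the following holds for all large integers $\ell$. Let $n=4^\ell$ and $g=C_\delta\alpha\gamma/(mq\ell)$, and suppose the agent pulls arm 1 in rounds $1,\dots,n$. For every black-box attacker there are an admissible $\beta$ and a test of these rounds such that:

1. In every clean environment where the mean of arm 1, averaged uniformly over $\mathcal D$, is at most $\gamma-g$, the test rejects with probability at most $3\delta/4$.
2. Under the attack in environment $\beta$, the test rejects with probability at least $1-3\delta/4$.

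**Theorem 3.** Fix $K\ge3$, $d\ge40\log K$, $\alpha\le1/64$, $\gamma\le1/2$ and $\delta\in(0,1/2)$. There is $c_\delta>0$, depending only on $\delta$, such that the following holds for all large $T$ and all $R\in[\sqrt T\log^2T,\ T/\log^3T]$. For every black-box attacker there are an admissible environment (3) and an $(R,\delta)$-agent for which the attack succeeds with cost
$$c_\delta\,\frac{KdR\log R}{\alpha\gamma}$$
with probability at most $\delta$. For white-box attackers, the same holds with cost $c_\delta R/(\alpha\gamma)$.

Here the attacker may know $R$, $T$ and the family (3), and it may also change target pulls. The agent is chosen after the attacker and the environment, as the universal claim of Theorem 2 permits. Its regret guarantee holds in all clean environments.

Take, for instance, $\delta=\epsilon=0.1$ and $\sigma=1/2$. In the range of Theorem 3, the optimal worst-case costs are
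$$\Theta\Big(\frac{R}{\alpha\gamma}\Big)\ \text{(white-box)},\qquad\Theta\Big(\frac{KdR\log R}{\alpha\gamma}\Big)\ \text{(black-box)},$$
with absolute implied constants once $T$ is large enough.

### 4.5 Black-box Attack with Binary Rewards

Binary rewards do not reveal the executed arm, and the attacker can exploit this. We use the mechanism of Burke's theorem [22, 23]: the departures from a stationary reversible queue have the same law as its arrivals, whatever the service rates are. The attacker generates arrivals privately and treats rewards as departures. The unknown means play the role of service rates.

**Theorem 4.** Let $\mathcal D$ be finite and known. Let contexts be i.i.d., each with probability at least $p_0>0$. Let rewards be binary with all means in $[\gamma,1-\gamma]$, and let Assumption 1 hold. For every $\epsilon>0$ there are constants $g>0$ and $n_0$ and a black-box attack, depending only on $\mathcal D,K,S,p_0,\alpha,\gamma,\epsilon$, with these properties.

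1. For every agent, the infinite transcript is within total variation $\epsilon$ of its law under a mixture of clean Bernoulli environments. In each of them, arm $K$ beats every other arm by at least $g$.
2. At every horizon, the attack succeeds against every $(R,\delta)$-agent with cost $n_0+R/g$, with probability at least $1-\delta-\epsilon$.

## 5 Conclusion

We have shown that a regret guarantee is enough to make a contextual bandit agent vulnerable to black-box action poisoning, and that the attack can be hidden from every test of the agent's data. In the linear model, such tests can raise the attacker's worst-case cost by a factor of order $Kd\log R$ and no more. A stronger defense needs a larger regret bound or outside information, such as verification of the executed arm. It remains open to find the optimal dependence on $\epsilon$ and $\sigma$, and the optimal cost for binary rewards with infinitely many contexts.

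## Appendix A. Proof of Lemma 1

Fix an arm with coefficient vector $\theta$. Let $V=S^{-2}I+\sum xx^\top$, summed over its samples so far, and let $\hat\theta$ be its ridge estimate. The potential $\Phi=(\hat\theta-\theta)^\top V(\hat\theta-\theta)$ is initially at most $1$.

For a new sample at $x$ with noise $\xi$, write $u=x^\top V^{-1}x$ and $D=\langle x,\hat\theta-\theta\rangle$. The update adds $x\xi$ to $V(\hat\theta-\theta)$. By the Sherman–Morrison formula, $\Phi$ increases by
$$\frac{2D\xi+u\xi^2-D^2}{1+u}.$$
The conditional mean of this increment is at most $(u-D^2)/(1+u)$. Since $\Phi\ge0$,
$$\mathbb E\sum\frac{D^2}{1+u}\le1+\mathbb E\sum\frac u{1+u}.$$

The squared error of the clipped prediction is at most $\min\{D^2,1\}\le(D^2+u)/(1+u)$. For the final matrix $V$,
$$\sum\frac{u}{1+u}\le\sum\log(1+u)=\log\det(S^2V)\le d\log(1+\tau L^2S^2).$$
Summing over arms and applying Jensen's inequality proves the lemma. ∎

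## Appendix B. Proof of Lemma 2

Let $w=1-p_K\le\eta$, and let
$$\hat b=\sum_{j<K}p_j(y_j-y_K)+\rho y_K$$
be the predicted bias. Then
$$b(p)-\hat b=\sum_{j<K}p_j(\mu_j-y_j)+(\rho-w)(\mu_K-y_K).$$
Since $|\rho-w|\le\eta$ and $p_K\ge1/2$, Cauchy–Schwarz gives
$$(b(p)-\hat b)^2\le(w+2\eta^2)\operatorname{err}(p,y)\le2\eta\operatorname{err}(p,y).\tag{4}$$
If $y$ is not deficient, then $\hat b=0$, which proves the first claim.

Let $y$ be deficient, and put $z_j=y_j-(1-2\alpha)y_K$ for $j<K$. Then $z_j\ge\alpha y_K>0$, so $|y_j-y_K|\le z_j$. Hence $|\hat b|\le2\rho y_K$.

By Assumption 1, some $j<K$ has $\mu_j\le(1-2\alpha)\mu_K$. For this arm, $z_j\le|y_j-\mu_j|+|y_K-\mu_K|$. Since $p_K\ge p_j$,
$$\operatorname{err}(p,y)\ge\frac{p_jz_j^2}2=\frac{\rho y_Kz_j}{2K}\ge\frac{\alpha\rho y_K^2}{2K}.\tag{5}$$
It follows that $\hat b^2\le8K\eta\operatorname{err}(p,y)$. Together with (4), this gives
$$b(p)^2\le(\sqrt2+\sqrt{8K})^2\eta\operatorname{err}(p,y)\le15K\eta\operatorname{err}(p,y).$$

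If $y_K\ge\gamma/2$, the last claim follows from (5). Otherwise arm $K$ alone contributes at least $\gamma^2/8$ to $\operatorname{err}(p,y)$. ∎

## Appendix C. Proof of Lemma 3

Let $\bar r=\mathbb E_Pr$ and $h(r)=\mathbf 1\{r>\bar r\}-P(r>\bar r)$. Then $\mathbb E_Ph=0$, $|h|\le1$ and $\mathbb E_Ph^2\le1/4$. By Assumption 2,
$$c:=\mathbb E_P[r\,h(r)]=\tfrac12\mathbb E_P|r-\bar r|\ge\tfrac12p_K\sigma\ge\sigma/4.$$
All means lie in $[0,1]$, so $|b(p)|\le\eta$. Thus $\lambda=-b(p)/c$ satisfies $|\lambda|\le1/4$.

Define $dQ=(1+\lambda h(r))\,dP$. This is a probability law, and its mean reward is $\bar r-b(p)=(1-\rho)\mu_K$. The inequality $-\log(1+u)\le-u+u^2$, valid for $|u|\le1/2$, gives
$$\mathrm{KL}(P\|Q)\le\lambda^2/4\le4b(p)^2/\sigma^2.$$

Hoeffding's lemma applied to $\mu_J$ shows that $\mathbb E_Pe^{s(r-\bar r)}\le e^{5s^2/8}$. Let $r'$ be an independent copy of $r$. By Jensen's inequality, symmetry and $dQ/dP\le5/4$,
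$$\mathbb E_Qe^{s(r-\mathbb E_Qr)}\le1+\mathbb E_{Q\otimes Q}\big[\cosh(s(r-r'))-1\big]\le1+\tfrac{25}{16}\big(e^{5s^2/4}-1\big)\le e^{2s^2}.$$
The last step uses Bernoulli's inequality and $125/64<2$. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Theorem 1.** The clean environment runs the true environment and Algorithm 1 internally. In round $t$, it computes the distribution $p_t$ that the attacker would use on a non-target pull. It then computes the corresponding law $Q_t$ from Lemma 3.

Arm $K$ keeps the distribution $\nu_{t,K}$. On any other pull, the environment draws $(I_t^0,r_t)\sim Q_t$, shows $r_t$ to the agent, and uses the pair to update the simulation. By Lemma 3, this environment is clean and has means $\mu'$.

Compare the two processes including all their hidden variables. Their transition kernels agree, except for the draw of $(I_t^0,r_t)$ on non-target pulls. Let $\mathcal T$ be the set of rounds containing the first $B$ such pulls, or all of them if there are fewer. The chain rule and data processing give
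$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac4{\sigma^2}\,\mathbb E\sum_{t\in\mathcal T}b(p_t)^2.\tag{6}$$
The expectation is under the attack, where the oracles receive true rewards and (1) applies. In particular,
$$\mathbb E\sum_{t\in\mathcal T}\operatorname{err}(p_t,y_t)\le\mathcal E(B).$$

Let $\mathcal T'\subseteq\mathcal T$ consist of the rounds in which $y_t$ is deficient. In these rounds $p_t\ge\mathsf P(y_t)/K$, so Lemma 2 gives $\operatorname{err}(p_t,y_t)\ge\alpha^2\gamma^2\eta/(8K^2)$. Hence $\mathbb E|\mathcal T'|\le M$. Applying (1) to the second copy gives
$$\mathbb E\sum_{t\in\mathcal T'}\operatorname{err}(p_t,\tilde y_t)\le\mathcal E(M).$$

For $t\in\mathcal T\setminus\mathcal T'$, Lemma 2 gives $b(p_t)^2\le2\eta\operatorname{err}(p_t,y_t)$. For $t\in\mathcal T'$, the same lemma and the fact that $b$ is affine give
$$\begin{aligned}b(p_t)^2&\le\frac2{K^2}\,b(\mathsf P(y_t))^2+2\Big(1-\frac1K\Big)^2b(\mathsf P(\tilde y_t))^2\\&\le30\eta\operatorname{err}(p_t,y_t)+30K\eta\operatorname{err}(p_t,\tilde y_t).\end{aligned}$$
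Substituting into (6) completes the proof. ∎

**Theorem 2.** The rate in (2) is at most $\sigma/16$. Since $H\le\frac32K\mathcal E(B)$, the number $M$ of Theorem 1 is at most the minimum in (2). Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\epsilon^2$, and Pinsker's inequality gives the total variation bound.

In the clean environment, each non-target pull has regret at least $\rho\gamma$. With probability at least $1-\delta$, there are therefore at most $R/(\rho\gamma)=N^*$ such pulls. If $B\ge\min\{N^*,T\}$, this event is determined by the $B$-transcript. Its probability under the attack is then at least $1-\delta-\epsilon$. The attack changes only non-target pulls, so $|\mathcal C|\le N^*$ on this event.

For the last claim, take $B=\lceil121KdR\log R/(\epsilon^2\sigma^2\alpha\gamma)\rceil$. Lemma 1 gives $H=2Kd\log R+O(\log\log R)$, so $N^*\le B$ for large $R$. ∎

## Appendix E. Proof of Corollary 1

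Put $\xi=\sqrt{R\log T/T}$, which is at most $1/2$ for large $T$. Add a virtual arm $\star$ that executes a uniformly random arm with probability $\xi$, and arm $K$ otherwise. Its mean is linear, with coefficient norm at most $S$. It satisfies
$$\mu_\star\ge\gamma/2,\qquad\mu_\star-\min_i\mu_i\ge\xi\Delta_0/K.$$
The instance with $K+1$ arms and target $\star$ therefore satisfies Assumptions 1 and 2, with parameters $\xi\Delta_0/(2K)$, $\gamma/2$ and $\sigma/2$.

Read each pull of $K$ as a pull of $\star$, and apply Theorem 2 with $B=T$. Restricted to the arms $1,\dots,K-1,\star$, the simulated environment is clean. Since $H=O(\log T)$, there are $O(R\log T/\xi)$ non-target pulls with probability at least $1-\delta-\epsilon$. With probability $1-o(1)$, at most $2\xi T$ target pulls are changed. Both quantities are $O(\sqrt{RT\log T})$. ∎

## Appendix F. Proof of Lemma 4

Asymptotic notation refers to $\ell\to\infty$. It is uniform over attackers and admissible $\beta$. Set
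$$n_0=2^\ell,\qquad A=\frac{2560}\delta,\qquad\kappa=\frac\delta{16},\qquad A'=\frac{2A}{\kappa^2},\qquad g=\frac{3072A'\Delta}{mq\ell}.$$

Give functions on $\mathcal D$ the inner product and norm of the uniform distribution. Call a function *additive* if it is a function of $c$ plus a function of $k$. Every linear function on $\mathcal D$ is additive. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the additive functions. It subtracts row and column averages and adds back the overall average.

Let $w_{t,j}(x)$ be the probability that the attacker executes $j$ when $x_t=x$, given the earlier contexts, executed arms and rewards. As a function of this history, it does not depend on $\beta$. Rewards identify executed arms, so $w_t$ is a function of the agent's earlier transcript. On transcripts that cannot occur under the attack, define it arbitrarily.

With $\mu$ as in (3), put
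$$F_t(x)=\sum_{j\le K}w_{t,j}(x)\mu_j(x),\qquad f_t=\Pi F_t.$$
For admissible $\beta$, we have $|f_t|\le2$ and $\|f_t\|\le1$.

**The test.** Let $\tau$ be the first $t\le n$ with $\sum_{n_0<s\le t}\|f_s\|^2\ge A$, or $n$ if there is none. The sum up to $\tau$ is at most $A+1$. Define
$$Z(\phi)=\sum_{n_0<t\le\tau}f_t(x_t)\Big(r_t-\phi(x_t)-\tfrac12f_t(x_t)\Big).$$
A *candidate* is an additive function $\phi:\mathcal D\to[0,1]$ with average at most $\gamma-g$. The test rejects unless some candidate satisfies both of the following:

(a) $\big|\sum_{s\le t:\,x_s=x}(r_s-\phi(x))\big|\le t^{2/3}$ for all $x\in\mathcal D$ and $n_0\le t\le n$;

(b) $Z(\phi)<A/4$.

**Step 1: clean environments.** Under the hypothesis of part 1, the true mean $\phi$ of arm 1 is a candidate. It satisfies (a) with probability $1-o(1)$, by sub-Gaussian martingale concentration and a union bound. The noise is $2$-sub-Gaussian, so $\mathbb Ee^{Z(\phi)/4}\le1$. Thus (b) fails with probability at most $e^{-A/16}\le\delta/2$. This proves part 1 for every admissible $\beta$.

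**Step 2: nonlinearity causes rejection.** Fix an admissible $\beta$. We show that under the attack, with probability at least $1-\delta/4-o(1)$,
$$\sum_{n_0<t\le n}\|f_t\|^2\ge A\quad\Longrightarrow\quad\text{the test rejects}.\tag{7}$$

Let $\hat\phi$ be the candidate of least norm that satisfies (a) at $t=n_0$, or zero if there is none. It is determined at time $n_0$. Each context is uniform and independent of the past. The $t$-th term of $Z(\hat\phi)$ therefore has conditional mean
$$\langle f_t,F_t-\hat\phi\rangle-\tfrac12\|f_t\|^2=\tfrac12\|f_t\|^2.$$
Its conditional second moment is at most $5\|f_t\|^2$, because $|\mu_j-\hat\phi-f_t/2|\le2$ and the noise variance is at most $1$.

By Chebyshev's inequality, $Z(\hat\phi)$ is within $A/8$ of $\frac12\sum_{n_0<t\le\tau}\|f_t\|^2$, except with probability at most $320(A+1)/A^2\le\delta/4$. Outside this event, the premise of (7) gives $Z(\hat\phi)\ge3A/8$.

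It remains to pass to all candidates. We have $Z(\hat\phi)-Z(\phi)=\Lambda(\phi-\hat\phi)$, where
$$\Lambda(\psi)=\sum_{n_0<t\le\tau}f_t(x_t)\psi(x_t).$$
For fixed additive $\psi$, this is a sum of martingale differences, and $\mathbb E\Lambda(\psi)^2\le(A+1)\|\psi\|_\infty^2$. Applying this to a basis shows that the norm of $\Lambda$ on the additive functions is bounded in probability.

With probability $1-o(1)$, each context occurs at least $n_0/(2|\mathcal D|)$ times by round $n_0$. Every candidate satisfying (a) then has $\|\phi-\hat\phi\|_\infty=O(n_0^{-1/3})$. So, with probability $1-o(1)$, all of them satisfy $Z(\phi)\ge Z(\hat\phi)-A/8$. This proves (7).

**Step 3: uncertainty causes nonlinearity.** Now draw the $\beta_{jk}$ independently from $\mathcal N(0,1/n_0)$. With probability $1-o(1)$, we have $\|\beta\|_\infty\le n^{-1/6}$, and $\beta$ is admissible.

Let $\mathcal G_t$ be the history through round $t$, together with the Gaussian rewards before rounding. Given $\mathcal G_{t-1}$, the $\beta_{jk}$ are independent Gaussians with variances $1/(n_0+2N_{jk})$. Here $N_{jk}$ counts the earlier executions of arm $j$ at contexts with second index $k$.

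The value $f_t(x)$ is affine in $\beta$ with $\mathcal G_{t-1}$-measurable coefficients, so it is conditionally Gaussian. Let $s_t(x)$ be its conditional variance, and let $s_t$ be the average of $s_t(x)$ over $\mathcal D$. With $u_{jk}(c,k')=w_{t,j}(c,k)\mathbf 1\{k'=k\}$,
$$s_t=\sum_{j\le m,\,k\le q}\frac{\|\Pi u_{jk}\|^2}{n_0+2N_{jk}}\le1.\tag{8}$$
The bound on a Gaussian density gives $\Pr(f_t(x)^2<\kappa^2s_t(x)\mid\mathcal G_{t-1})\le\kappa$.

Let $\tau'$ be the first $t\le n$ with $\sum_{n_0<s\le t}s_s\ge A'$, or $n$ if there is none. Define
$$Y=\sum_{n_0<t\le\tau'}\frac1{|\mathcal D|}\sum_xs_t(x)\,\mathbf 1\{f_t(x)^2<\kappa^2s_t(x)\}.$$
Then $\mathbb EY\le\kappa(A'+1)$. So $Y\le A'/2$ with probability at least $1-4\kappa=1-\delta/4$. On this event,
$$\sum_{n_0<t\le n}s_t\ge A'\quad\Longrightarrow\quad\sum_{n_0<t\le n}\|f_t\|^2\ge\kappa^2A'/2=A.\tag{9}$$

**Step 4: a gap forces uncertainty.** We show that, with probability $1-o(1)$,
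$$\text{some candidate satisfies (a)}\quad\Longrightarrow\quad\sum_{n_0<t\le n}s_t\ge A'.\tag{10}$$

Define
$$a_t=\frac1{mq}\sum_{c,k}w_{t,c}(c,k),\qquad W_t=\frac1{mq}\sum_{c,k}\sum_{j\le m}w_{t,j}(c,k).$$
These are the conditional probabilities of executing the low arm and of executing any non-target arm. In particular, $a_t\le W_t$. Let $N(t)$ count non-target executions through round $t$.

Write $\bar w_{jk}=\frac1m\sum_cw_{t,j}(c,k)$. Then
$$\Pi u_{jk}(c,k')=\big(w_{t,j}(c,k)-\bar w_{jk}\big)\big(\mathbf 1\{k'=k\}-1/q\big).$$
Keeping only the row $c=j$ gives $\|\Pi u_{jk}\|^2\ge(w_{t,j}(j,k)-\bar w_{jk})^2/(2mq)$. The differences in this bound sum over $j,k$ to $mq(a_t-W_t/m)$. By (8) and Cauchy–Schwarz,
$$s_t\ge\frac{mq}2\cdot\frac{(a_t-W_t/m)^2}{mq\,n_0+2N(t-1)}.\tag{11}$$

Split $(n_0,n]$ into epochs $E_i=(2^{i-1},2^i]$ for $\ell<i\le2\ell$. Let $\bar a_i$ and $\bar W_i$ be the averages of $a_t$ and $W_t$ over $E_i$. Consider the reward, the indicator of a non-target execution, and the indicator of each context. With probability $1-o(1)$, each of their epoch averages is within $n^{-1/6}$ of the corresponding average of conditional means given $\beta$ and the past. Work on this event, with $\|\beta\|_\infty\le n^{-1/6}$.

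If a candidate satisfies (a), the average reward in each epoch is at most $\gamma-g+O(n^{-1/6})$. By (3), the conditional mean reward in round $t$ is at least $\gamma-\Delta(4a_t-3W_t)-\|\beta\|_\infty$. Since $g=\Theta(1/\ell)$, for large $\ell$ we obtain
$$4\bar a_i-3\bar W_i\ge\zeta:=g/(2\Delta).$$
Using $\bar a_i\le\bar W_i$ and $m\ge2$, we conclude that
$$\bar W_i\ge\zeta,\qquad\bar a_i-\bar W_i/m\ge\bar W_i/4,\qquad N(2^i)-N(2^{i-1})\le2^i\bar W_i.$$

Set $U_\ell=mq+2$ and $U_i=U_{i-1}/2+2\bar W_i$. By induction, $mq\,n_0+2N(2^i)\le2^iU_i$. Summing (11) over an epoch and using convexity of the square gives
$$\sum_{t\in E_i}s_t\ge\frac{mq}{64}\cdot\frac{\bar W_i^2}{U_i}.\tag{12}$$

Let $i_1$ be the first $i>\ell$ with $U_{i-1}\le8\bar W_i$. Before that index, $2\zeta\le U_i\le\frac34U_{i-1}$. Hence $i_1$ exists, and $i_1\le\ell+O(\log\ell)\le3\ell/2$.

In the next two displays, sums run over $i_1\le i\le2\ell$. The recursion gives
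$$\sum U_i\le U_{i_1-1}+4\sum\bar W_i\le12\sum\bar W_i.$$
By Cauchy–Schwarz,
$$\sum\frac{\bar W_i^2}{U_i}\ge\frac{(\sum\bar W_i)^2}{\sum U_i}\ge\frac1{12}\sum\bar W_i\ge\frac{\zeta\ell}{24}.$$
With (12), this gives $\sum_{n_0<t\le n}s_t\ge mq\zeta\ell/1536=A'$ and proves (10).

**Conclusion.** If no candidate satisfies (a), the test rejects by definition. Otherwise we apply (10), (9) and (7) in turn. Averaged over $\beta$, the test therefore rejects with probability at least $1-\delta/2-o(1)$. Inadmissible $\beta$ have probability $o(1)$, so some admissible $\beta$ satisfies part 2. ∎

## Appendix G. Proof of Theorem 3

We use the following consequence of [24, Theorem 3]. For fixed $K,d,L,S$, LinUCB has regret $O(\sqrt T\log T)$ with probability at least $1-1/T$ in every clean environment. That theorem allows adaptive contexts, so it also applies on a subsequence of rounds selected from the past and the current context.

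Let $n=4^\ell$ be the largest power of $4$ not exceeding $R/4$. Take $g$, $\beta$ and the test from Lemma 4, and put $B=\lfloor R/(8g)\rfloor$. We have $mq\ge Kd/3$ and, for large $T$, $\ell\ge\frac12\log R$. Therefore
$$B\ge c_\delta\frac{KdR\log R}{\alpha\gamma},\qquad g=\Theta(1/\log T),\qquad B/T=O(1/\log^2T)=o(g).$$

**The agent.** It has three phases.

1. It pulls arm 1 in the first $n$ rounds and applies the test.
2. It runs LinUCB until round $\lfloor T/2\rfloor$. It then sets a flag if all three of the following hold:
   - the test rejected;
   - every context's frequency in this phase is within $T^{-1/3}$ of $1/|\mathcal D|$;
   - the average reward in this phase is at most $\gamma+g$.
3. If the flag is set, it pulls arm 1 at the next $\lceil(B+1)/|\mathcal D|\rceil$ occurrences of each context. In all other rounds it continues LinUCB.

**Its regret.** Consider a clean environment with means $\mu'$. Let $V_1$ and $V^*$ be the uniform averages over $\mathcal D$ of $\mu'_1$ and $\max_i\mu'_i$. Phase 1 has regret at most $R/4$.

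With probability $1-o(1)$, the LinUCB rounds have regret $O(\sqrt T\log T)=o(R)$, and the average noise in Phase 2 is at most $T^{-1/3}$ in absolute value. On this event, the flag implies
$$V^*\le\gamma+g+O(T^{-1/3})\le\gamma+2g.$$

If $V_1\le\gamma-g$, Lemma 4 shows that the flag is set with probability at most $3\delta/4$. If $V_1>\gamma-g$, the extra pulls of arm 1 have regret at most
$$(B+|\mathcal D|)(V^*-V_1)\le3g(B+|\mathcal D|)\le R/2.$$
In both cases the total regret is at most $R$ with probability at least $1-\delta$. So this is an $(R,\delta)$-agent.

**The attack fails.** In environment $\beta$, the following hold together with probability at least $1-3\delta/4-o(1)$:

- the test rejects;
- the frequency condition in Phase 2 holds;
- the average noise in Phase 2 is at most $T^{-1/3}$;
- each context occurs at least $\lceil(B+1)/|\mathcal D|\rceil$ times in Phase 3.

Suppose that the attack also succeeds with cost $B$. Then at most $2B$ rounds execute a non-target arm. The average reward in Phase 2 is at most $\gamma+O(B/T)+T^{-1/3}\le\gamma+g$, so the flag is set. The agent then pulls arm 1 more than $B$ times, a contradiction. The success probability is therefore at most $\delta$ for large $T$.

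**White-box attackers.** Take $\beta=0$ and $g=2\Delta$. Use the test that rejects when all context frequencies in Phase 1 are within $n^{-1/3}$ of uniform and the average reward exceeds $\gamma-3\Delta/2$. Every arm has mean at least $\gamma-\Delta$. Hence both parts of Lemma 4 hold for this test with error $o(1)$, against every attacker. The same argument then applies with $B=\lfloor R/(16\Delta)\rfloor$. ∎

## Appendix H. Proof of Theorem 4

**A queue with exact output.** Fix a context, an arm $j$, and a number $a$ with $\mu_j<a<\mu_K$. Keep an integer counter $Z$. A *queue step* does the following.

1. Draw a private $X\sim\mathrm{Ber}(a)$ and set $Y=Z+X$.
2. Execute arm $K$ if $Y\ge1$, and arm $j$ otherwise.
3. After observing the reward $r$, replace the counter by $Z'=Y-r$.

Let $p(y)=\mu_K$ for $y\ge1$ and $p(y)=\mu_j$ for $y\le0$. Define a law $\pi$ on $\mathbb Z$ by
$$\pi(y)(1-a)\,p(y)=\pi(y-1)\,a\,(1-p(y)).\tag{13}$$
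Since $\mu_j<a<\mu_K$, the solution decays geometrically in both directions and can be normalized.

If $Z\sim\pi$, then $\Pr(Y=y)=\pi(y)(1-a)+\pi(y-1)a$. By (13),
$$\Pr(Y=y,\ r=1)=\pi(y-1)a,\qquad\Pr(Y=y,\ r=0)=\pi(y)(1-a).$$
Consequently,
$$(Z',r)\sim\pi\otimes\mathrm{Ber}(a).\tag{14}$$
The step itself does not use $\mu_j$ or $\mu_K$. Only the initial law does.

**The attack.** We may assume that $\theta_K$ lies in the span of $\mathcal D$ and that $L=\max_{x\in\mathcal D}\|x\|_2$. We will choose $n_1$ large and then $\eta$ small. Put $n_0=\lceil n_1/\eta\rceil$.

In each of the first $n_0$ rounds, whatever the agent pulls, execute a uniformly random arm with probability $\eta$ and arm $K$ otherwise. From the uniform draws, compute empirical means $\hat\mu_i(x)$. Let $j(x)$ minimize $\hat\mu_i(x)$ over $i$, and let $\hat\theta_K$ be the minimum-norm least-squares fit of $\hat\mu_K$ on $\mathcal D$.

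Draw $U$ uniformly from the ball of radius $\alpha\gamma/(2L)$ and set $\psi=(1-\alpha)\hat\theta_K+U$. For each $x\in\mathcal D$, start an independent queue with arm $j(x)$ and $a=\langle x,\psi\rangle$. Draw its counter from the law (13) computed with the empirical means. If these laws are not all defined, stop attacking.

After round $n_0$, leave target pulls unchanged. On a non-target pull, take a step of the queue for $x_t$ with probability $\eta$, and execute $K$ otherwise.

**Ideal initialization.** Suppose that all empirical means have error at most $\epsilon'\le\alpha\gamma/8$. Consider instead the choice $\psi=(1-\alpha)\theta_K+U$, with counters drawn from the true laws (13). Then
$$\mu_{j(x)}(x)+\alpha\gamma/4\le\langle x,\psi\rangle\le\mu_K(x)-\alpha\gamma/2.\tag{15}$$
Also $\|\psi\|_2\le S$, because $\gamma\le LS$.

By (14) and induction, the counters remain independent with their initial laws, conditionally on $\psi$, the first $n_0$ rounds and the later transcript. From round $n_0+1$ onward, the agent therefore faces exactly the Bernoulli environment $\mathcal M_\psi$ with
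$$\theta_K'=\theta_K,\qquad\theta_i'=(1-\eta)\theta_K+\eta\psi\quad(i<K).$$
This environment is clean, and its gaps are at least $g=\eta\alpha\gamma/2$.

**Total variation.** There are three errors to bound.

First, as $\epsilon'\to0$, the actual joint law of $\psi$ and the counters converges to the ideal one in total variation, uniformly over instances. For $\psi$, this is a small translation of a uniform law on a fixed ball. For the counters, (15) and the bounds on the means keep the geometric decay rates in (13) bounded away from $1$. Hence $\pi$ is uniformly continuous in the means. Choose $\epsilon'$ so that this error is at most $\epsilon/3$.

Second, each context–arm pair receives a binomial number of uniform draws, with mean at least $n_1p_0/K$. We can therefore choose $n_1$, independently of $\eta$, so that all empirical means have error at most $\epsilon'$ with probability at least $1-\epsilon/3$.

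The transcript is thus within $2\epsilon/3$ of the following process. Draw the ideal $\psi$ independently, run the first $n_0$ rounds of the attack, and continue in $\mathcal M_\psi$.

Third, in each of the first $n_0$ rounds of this process, the Bernoulli mean differs from that of $\mathcal M_\psi$ by at most $\eta$. Both means lie in $[\gamma,1-\gamma]$. Given $\psi$, the divergence from running $\mathcal M_\psi$ throughout is therefore at most
$$\frac{n_0\eta^2}{\gamma(1-\gamma)}\le\frac{(n_1+1)\eta}{\gamma(1-\gamma)}.$$
For small $\eta$, Pinsker's inequality bounds this last error by $\epsilon/3$. This proves part 1.

In every $\mathcal M_\psi$, an $(R,\delta)$-agent makes at most $R/g$ non-target pulls with probability at least $1-\delta$. The attack changes at most $n_0$ target pulls, which proves part 2. ∎
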